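# Identification and Sieve Estimation in k-out-of-n Systems from One Inspected Component

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The paper asks how much of an "autopsy" is needed to learn the lifetime distributions of the components of a k-out-of-n system, $2\le k\le n$. Lifetimes are independent, with continuous and possibly different distribution functions. The failure time and the state of one randomly chosen component are shown to determine the law of the complete autopsy. Under a common lower support point they identify every component's distribution on the range of the system's lifetime. The same holds for a known, possibly noisy, inspection scheme that treats the components symmetrically, exactly when its report is dependent on the state of a given component in the i.i.d. case. With one component inspected without error, a sieve estimator based on $N$ systems has error of order $N^{-1/2}$, uniformly over times at which each component has probability bounded away from zero of being alive in a failed system.

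Keywords: k-out-of-n systems, autopsy data, partial inspection, identifiability, sieve estimation

## 1 Introduction

This paper studies k-out-of-n systems with independent, non-identical components that are inspected only in part after they fail. Such a system stops at the failure of its $r$-th component, where $r=n-k+1$. A complete autopsy records the time of this event and the set of $r$ failed components. In an ascending auction of $k-1$ identical objects to $n$ unit-demand bidders, the corresponding record is the price and the full list of winners.

Komarova (2017) estimates the component distributions by fitting one equation for every possible set of failed components. There are $\binom nr$ equations and $n$ unknown functions, so for $2<k<n$ it is natural to ask how much of the autopsy is needed. Suppose that only one component of each failed system, chosen at random, is opened. The data then contain no joint observation of any two components. For an 11-out-of-20 system, 20 observable functions remain out of 184,756.

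The first result is that these functions determine all the others, assuming only that the distribution functions are continuous. The second classifies the symmetric inspection schemes with this property. They include faulty tests with known error rates and pooled tests. Learning only whether two random components are in the same state suffices exactly when $n\ne 2k-2$. The third result is a stability inequality for the inverse problem. Away from the ends of the supports, it gives a sieve estimator with the parametric rate under error-free inspection of one component. For the other identifying symmetric schemes the bound is larger by a logarithm.

The equations to be inverted are singular at the lower end of the support, where the distribution functions may vanish at very different speeds. The proof shows that, in suitable coordinates, the equations preserve order up to an integrable error. This makes them nearly non-expansive in $\ell^1$.

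Section 2 states the identification results, and section 3 treats stability and estimation. Section 4 gives examples. All proofs are in the Appendix.

**Related literature**

Identification from complete autopsies goes back to Meilijson (1981), who assumes common support endpoints and a rank condition on the system. Nowik (1990) and Antoine, Doss and Hollander (1993) treat wider classes of systems under further assumptions on the distributions. Gåsemyr (1995) adds monitoring of components to the autopsy. Closest to this paper are Komarova (2013, 2017). They prove identification from complete autopsies under a common lower support point and an integrability condition, and the second proves consistency of a sieve estimator, leaving its rate open. For $k=2$, the coordinates $H_i$ below are the products of distribution functions used in Komarova (2013).

Also for $k=2$, Cherapanamjeri, Daskalakis, Ilyas and Zampetakis (2022) obtain accuracy $\varepsilon$ on the whole support from $\varepsilon^{-O(n)}$ complete records, when the densities are bounded above and below. A static analogue of the present question is that inclusion probabilities determine a conditional Poisson sampling design (Chen, Dempster and Liu, 1994). The proofs borrow the normal map of Robinson (1992), the link between order preservation and $L^1$ contraction in Crandall and Tartar (1980), and a matrix bound of Stewart (1989) and Todd (1990).

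## 2 Identifiability

Throughout, $2\le k\le n$, so that $1\le r\le n-1$. Let $\Lambda$ be the set of all vectors $F=(F_1,\dots,F_n)$ of continuous distribution functions on $\mathbb R$. The lifetimes $X_i\sim F_i$ are independent, $Z$ is the $r$-th smallest of them, and $D=\{i:X_i\le Z\}$ is the diagnostic set. Let $\mathcal A$ be the family of $r$-element subsets of $\{1,\dots,n\}$. The law of the complete autopsy $(Z,D)$ is given by

$$G_A(t)=P(Z\le t,\,D=A)=\int_{-\infty}^t\prod_{i\notin A}(1-F_i)\;d\prod_{i\in A}F_i,\qquad A\in\mathcal A.\tag{2.1}$$

If one component, chosen uniformly and independently of the lifetimes, is inspected at time $Z$, the observable functions are

$$S(F)_i(t)=P(Z\le t,\ i\notin D),\qquad i=1,\dots,n.$$

For $k=2$ and $k=n$ these are an invertible linear transformation of (2.1). For $2<k<n$ they are not.

Let $T_0$ be the $(r+1)$-th smallest of the lower support points of the $F_i$. Let $T$ be the $r$-th smallest of their upper support points, which is the upper support point of $Z$. Either may be infinite.

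**Theorem 2.1.** *If $F,\tilde F\in\Lambda$ and $S(F)=S(\tilde F)$, then $F$ and $\tilde F$ generate the same law of $(Z,D)$, and $F(t)=\tilde F(t)$ whenever $T_0<t<T$.*

With a common lower support point $t_0$, the theorem identifies $F$ on $[t_0,T]$, as Proposition 2.1 of Komarova (2017) does from complete autopsies. Her integrability condition (C4) is not needed. That condition fails, for example, in a 3-out-of-4 system with $F=(t,t,t^2,t^2)$ on $[0,1]$.

More generally, an *inspection scheme* produces a report $Y$ in a finite set $\mathcal Y$. Given the lifetimes, $Y$ has a known law $\kappa(\cdot\mid D)$, and the data are $(Z,Y)$. The scheme is *symmetric* if for every permutation $\sigma$ of the components there is a permutation $\sigma'$ of $\mathcal Y$ with $\kappa(\sigma'y\mid\sigma A)=\kappa(y\mid A)$. It is *informative* if, when $D$ is uniform on $\mathcal A$, the report is not independent of the event $\{1\in D\}$.

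**Theorem 2.2.** *For a symmetric scheme the following are equivalent.*

*(i) The scheme is informative.*

*(ii) There are weights $w_i:\mathcal Y\to\mathbb R$ such that*

$$\sum_y w_i(y)\,\kappa(y\mid A)=1(i\notin A)\qquad\text{for all } i \text{ and } A\in\mathcal A.\tag{2.2}$$

*(iii) Any $F,\tilde F\in\Lambda$ that generate the same law of $(Z,Y)$ satisfy the conclusions of Theorem 2.1.*

*If the scheme is not informative, then $(F_1,F_2,F_2,\dots,F_2)$ and $(F_2,F_1,F_2,\dots,F_2)$ generate the same law of $(Z,Y)$ for all continuous $F_1,F_2$.*

**Remark 2.3.** Since $\sum_iS(F)_i(t)=(k-1)P(Z\le t)$, one component may be excluded from inspection altogether. Two may not, because their distributions could be interchanged.

## 3 Sieve estimation

This section first studies the operator $S$ and its inverse, and then derives rates for an estimator. For $0<\gamma\le1$ and vectors of bounded nonnegative functions, put

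$$d_\gamma(f,g)=\max_i\sup_t|f_i(t)^\gamma-g_i(t)^\gamma|.$$

### 3.1 Operator S

For $p\in[0,1]^n$, let $\nu$ count the successes in independent trials with probabilities $p_1,\dots,p_n$. A subscript $-i$ or $-ij$ means that those indices are omitted. Define $H_i(p)=P(\nu_{-i}\ge r)$. Component $i$ survives the system exactly when it outlives $r$ of the others, so

$$S(F)_i(t)=\int_{-\infty}^t(1-F_i)\,dH_i(F).\tag{3.1}$$

In particular,

$$P(Z\le t<X_i)=(1-F_i(t))H_i(F(t))\le S(F)_i(t)\le H_i(F(t)).\tag{3.2}$$

**Proposition 3.1.** *For $F,\tilde F\in\Lambda$, $\ d_1(S(F),S(\tilde F))\le n\,d_1(F,\tilde F)$.*

The next two lemmas invert $H$, first locally and then globally. Bound (3.4) is the approximate order preservation mentioned in the Introduction. What matters is that its exponent exceeds $-1$.

**Lemma 3.2.** *Let $\delta>0$, $p\in[0,1]^n$ and $h=H(p)\in(0,1-\delta]^n$. The Jacobian $J$ of $H$ at $p$ is invertible, its determinant has sign $(-1)^{n-1}$, and with $C=C(n,\delta)$,*

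$$|(J^{-1})_{ij}|\le C/\max(h_i,h_j)\qquad\text{for all } i,j,\tag{3.3}$$

$$(J^{-1})_{ij}\ge-C\,h_i^{1/r-1}\qquad\text{for } i\ne j.\tag{3.4}$$

**Lemma 3.3.** *There is a continuous map $\psi:(0,1)^n\to[0,1]^n$ with $\psi(H(p))=p$ whenever $H(p)\in(0,1)^n$, and a $C^1$ function $\Phi$ on $(0,1)^n$ with $\partial_i\Phi=1-\psi_i$. For $h,h'\in(0,1-\delta]^n$, $0<\gamma\le1$ and $C=C(n,\delta,\gamma)$,*

$$|\psi_i(h')-\psi_i(h)|\le C\,h_i^{-\gamma}\max_j|(h_j')^\gamma-h_j^\gamma|,\tag{3.5}$$

$$\psi_i(h')-\psi_i(h)\le C\,h_i^{1/n-1}\|h-h'\|_1\qquad\text{if } h'\le h\text{ and } h_i'=h_i.\tag{3.6}$$

For $\eta>0$ let

$$\mathcal T_\eta(F)=\{t:\ P(Z\le t<X_i)\ge\eta\ \text{ for all } i\}.$$

A compact interval on which $0<F_i<1$ for all $i$ lies in $\mathcal T_\eta(F)$ for some $\eta$. Put $\omega_\gamma(\varepsilon)=\varepsilon$ for $\gamma<1$, and $\omega_1(\varepsilon)=\varepsilon\log(e/\varepsilon)$ with $\omega_1(0)=0$.

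**Theorem 3.4.** *For $0<\gamma\le1$ and $\eta>0$ there is $C=C(n,\eta,\gamma)$ such that, for all $F,\tilde F\in\Lambda$ and $t\in\mathcal T_\eta(F)$,*

$$\max_i|F_i(t)-\tilde F_i(t)|\le C\,\omega_\gamma\big(d_\gamma(S(F),S(\tilde F))\big).$$

The constant does not depend on the behavior of $F$ before $t$, and $\tilde F$ is unrestricted.

### 3.2 Estimator

Fix a scheme with weights (2.2), and let $(z_j,y_j)$, $j=1,\dots,N$, be a random sample generated by $F^*\in\Lambda$. Estimate $S(F^*)$ by

$$\widehat S_i(t)=\max\Big\{0,\ \frac1N\sum_{j=1}^Nw_i(y_j)\,1(z_j\le t)\Big\}.$$

For error-free inspection of one component, $w_i(y)$ is $n$ if component $i$ was inspected and found alive, and zero otherwise.

Choose a nonempty sieve $\Sigma_N\subset\Lambda$ and put $\zeta_N=\inf_{F\in\Sigma_N}d_1(F,F^*)$. Let $\widehat F_N$ be a measurable choice from $\Sigma_N$ that minimizes

$$\widehat Q_N(F)=d_\gamma(\widehat S,S(F))$$

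to within $1/N$. Define

$$R_N=E\sup_{t\in\mathcal T_\eta(F^*)}\max_i|\widehat F_{N,i}(t)-F_i^*(t)|.$$

**Theorem 3.5.** *With a constant $C$ depending only on $n$, $\eta$ and the weights, the following hold for all $F^*\in\Lambda$.*

*(a) If the weights are nonnegative and $\gamma=3/4$, then $R_N\le C(N^{-1/2}+\zeta_N^{3/4})$.*

*(b) For arbitrary weights and $\gamma=1$, $\ R_N\le C(N^{-1/2}+\zeta_N)\log(eN)$.*

*In both cases, if the $F_i^*$ share their lower and upper support points and $\zeta_N\to0$, then $d_1(\widehat F_N,F^*)\to0$ in probability.*

There is no upper limit on the size of the sieve, and $\Sigma_N=\Lambda$ is allowed. The order $N^{-1/2}$ cannot be improved even when all lifetimes are observed. The paper does not address rates at the ends of the support, the dependence of $C$ on $n$, or whether the logarithm in (b) is necessary.

## 4 Examples

This section applies the results to four symmetric schemes.

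**Scenario 1.** In an auction of $k-1$ objects, the price and the name of one uniformly chosen winner are published. The weights $w_i(y)=(k-1)1(y=i)$ are nonnegative, so Theorem 3.5(a) applies.

**Scenario 2.** A uniformly chosen component is tested. It passes with known probability $a$ if alive and $b$ if failed. The scheme is informative exactly when $a\ne b$, and then one may take

$$w_i=\frac{n\,1(i\text{ is tested and passes})-b}{a-b}.$$

**Scenario 3.** The report names a uniformly chosen group of $m\ge1$ components and says whether all of them have failed. For $m\le r$, an affirmative report on a group containing component 1 has positive probability and implies $1\in D$. For $m>r$ the answer is always negative. The scheme is therefore informative exactly when $m\le r$.

**Scenario 4.** The report names a uniformly chosen pair and says whether its members are in the same state. For uniform $D$, components 1 and 2 agree with probability $(r-1)/(n-1)$ given $1\in D$, and $(n-r-1)/(n-1)$ given $1\notin D$. So the scheme is informative if $n\ne2r$. If $n=2r$, complementing $D$ preserves the report and reverses the state of component 1, so it is not. Such comparisons identify a 3-out-of-5 system but not a 3-out-of-4 system.

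## 5 Appendix

The results of section 3.1 are proved first, since the others use them. The constant $C$ may change from line to line.

**Proof of Proposition 3.1.** Let $\Delta=H_i(F)-H_i(\tilde F)$. The function $H_i$ does not depend on $p_i$ and its partial derivatives lie in $[0,1]$, so $|\Delta|\le(n-1)d_1(F,\tilde F)$. Integration by parts gives

$$S(F)_i(t)-S(\tilde F)_i(t)=\int_{-\infty}^t(\tilde F_i-F_i)\,dH_i(F)+(1-\tilde F_i(t))\Delta(t)+\int_{-\infty}^t\Delta\,d\tilde F_i.$$

In absolute value, the first term is at most $d_1(F,\tilde F)$ and the other two together are at most $\sup|\Delta|$. ∎

**Proof of Lemma 3.2.** It suffices to treat $p\in(0,1)^n$. A boundary point is a limit of interior points satisfying the hypothesis with $\delta/2$, and along them $J^{-1}$ stays bounded by (3.3), so all the conclusions pass to the limit.

Put $x_i=p_i/(1-p_i)$ and relabel so that $x_1\ge\dots\ge x_n$. Write $x_A=\prod_{i\in A}x_i$, and let $e_s$ be the $s$-th elementary symmetric polynomial. Let $\Gamma_{ij}=e_{r-1}(x_{-ij})$ for $i\ne j$ and $\Gamma_{ii}=0$. Since $J_{ij}=P(\nu_{-ij}=r-1)$ for $i\ne j$ and $J_{ii}=0$,

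$$J_{ij}=\frac{\prod_l(1-p_l)}{(1-p_i)(1-p_j)}\,\Gamma_{ij}.\tag{5.1}$$

*Step 1: a factorization.* Let $W$ be the matrix whose rows are the indicators of the sets in $\mathcal A$. It has rank $n$. Put $\Omega=\operatorname{diag}(x_A)$ and $R=r^{-1}\mathbf 1\mathbf 1^{tr}-\mathrm{Id}$. The rows of $WR$ are the indicators of the complements. Because $\Gamma_{ij}x_j=\sum_{A\not\ni i,\,A\ni j}x_A$,

$$\Gamma\operatorname{diag}(x)=R\,W^{tr}\Omega W.\tag{5.2}$$

The matrix $W^{tr}\Omega W$ is positive definite, and $R$ has eigenvalues $n/r-1>0$ and $-1$, the latter $n-1$ times. This proves invertibility and the sign of the determinant.

*Step 2: the size of $K=\Gamma^{-1}$.* Stewart (1989) and Todd (1990) prove that, for a fixed matrix $W$ of full column rank, $\Omega W(W^{tr}\Omega W)^{-1}$ is bounded uniformly over positive diagonal $\Omega$. Let $b$ be column $j$ of $K$ and $\iota_j$ the $j$-th unit vector. By (5.2) and its transpose,

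$$W^{tr}\Omega W\operatorname{diag}(x)^{-1}b=R^{-1}\iota_j,\qquad W^{tr}\Omega W\,Rb=x_j\iota_j.$$

The cited bound therefore gives, for all $A\in\mathcal A$,

$$\Big|\sum_{l\in A}\frac{b_l}{x_l}\Big|\le\frac C{x_A},\qquad\Big|\sum_{l\notin A}b_l\Big|\le\frac{Cx_j}{x_A}.\tag{5.3}$$

Put $m=x_1\cdots x_r$ and $y_l=\max(1,x_l/x_{r+1})$. For $i\le r<l$, compare (5.3) for $A_0=\{1,\dots,r\}$ and for $A_0$ with $i$ replaced by $l$:

$$\Big|\frac{b_l}{x_l}-\frac{b_i}{x_i}\Big|\le\frac{Cx_i}{x_lm},\qquad|b_i-b_l|\le\frac{Cx_ix_j}{x_lm}.\tag{5.4}$$

The second inequality gives $|b_i-b_{r+1}|\le Cx_iy_j/m$ for $i\le r$. Substituting this into the first inequality of (5.3) for $A_0$ gives $|b_{r+1}|\le Cx_ry_j/m$. Hence $|b_i|\le Cx_iy_j/m$ for $i\le r$. The first inequality of (5.4), with $i=r$, then gives $|b_l|\le C(x_ly_j+x_r)/m$ for $l>r$. Thus, for all $l$ and $j$,

$$|K_{lj}|\le C(x_{r+1}y_ly_j+x_r)/m.\tag{5.5}$$

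*Step 3: the negative part of $K$.* Put $a_i=e_r(x_{-i})$. Its largest monomial is $m/y_i$. Also $x_l\le x_{r+1}y_l$, $y_l\ge1$ and $x_{r+1}^r\prod_ly_l=m$. Therefore

$$m/y_i\le a_i\le Cm/y_i,\qquad e_r(x_{-il})\le Cm/(y_iy_l)\quad(l\ne i).\tag{5.6}$$

Euler's identity gives $\Gamma x=ra$, and $a_l=x_i\Gamma_{li}+e_r(x_{-il})$ for $l\ne i$. For $j\ne i$ we have $(K\Gamma)_{ji}=0$, so

$$0<x_j/r=\sum_lK_{jl}a_l=K_{ji}a_i+\sum_{l\ne i}K_{jl}\,e_r(x_{-il}).$$

By (5.5) and (5.6), $K_{ji}\ge-C(x_{r+1}y_j+x_r)/m$. Interchanging $i$ and $j$ and multiplying by $a_i$ gives

$$K_{ij}a_i\ge-C(x_{r+1}+x_r/y_i)\ge-C\xi_i\qquad(i\ne j).\tag{5.7}$$

Here $\xi_i$ is the $r$-th largest entry of $x_{-i}$, namely $x_{r+1}$ for $i\le r$ and $x_r$ for $i>r$. For all $i,j$, (5.5) and (5.6) also give

$$|K_{ij}|a_i\le C(x_j+x_r).\tag{5.8}$$

*Step 4: return to $J$.* We have $(\xi_i/(1+\xi_i))^r\le h_i\le1-\delta$. Hence $\xi_i\le Ch_i^{1/r}$, and in particular $x_r=\xi_n\le C$. Since $e_s(x_{-i})\le Ca_i\xi_i^{s-r}$ for $s\ge r$, it follows that $h_i\le C\,P(\nu_{-i}=r)$. By (5.1),

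$$(J^{-1})_{ij}\,P(\nu_{-i}=r)=(1-p_j)K_{ij}a_i.$$

Now (5.7) gives (3.4). As $(1-p_j)x_j\le1$, (5.8) and the symmetry of $J$ give (3.3). ∎

**Proof of Lemma 3.3.** For $z\in\mathbb R^n$ let $\bar z$ be the nearest point of $[0,1]^n$, and put

$$\Theta(z)=H(\bar z)+\bar z-z.$$

Fix $h\in(0,1)^n$. The equation $\Theta(z)=h$ has exactly one solution with $\bar z=0$, namely $-h$, and exactly one with $\bar z=\mathbf 1$, namely $2\cdot\mathbf 1-h$. Near each of them $\Theta$ has Jacobian $-\mathrm{Id}$. Call any other solution *proper*.

*Step 1: local structure.* Each partition of the indices into $I_0,I,I_1$ defines a closed cell, on which $z_i\le0$, $0\le z_i\le1$ and $z_i\ge1$, respectively. On each cell $\Theta$ is polynomial. Consider a cell containing a proper solution $z$, and note that $z_i-\bar z_i=H_i(\bar z)-h_i$.

If $|I_1|\ge r$, then $H_i(\bar z)=1$ for all $i\notin I_1$, which forces $\bar z=\mathbf 1$. If $|I_1|+|I|\le r$, then $H_i(\bar z)=0$ for all $i\notin I_0$, which forces $\bar z=0$. Hence $r'=r-|I_1|$ satisfies $1\le r'\le|I|-1$.

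On this cell, $\Theta_I$ is the map $H$ for $|I|$ trials with threshold $r'$, evaluated at $z_I$. For $i\notin I$, $\Theta_i$ is $-z_i$ plus a function of $z_I$. By Lemma 3.2, the Jacobian determinant of this polynomial piece at $z$ is nonzero with sign $(-1)^{n-1}$.

*Step 2: there is exactly one proper solution.* By Step 1 all solutions are isolated. They form a compact set, so they are finite in number. The local Brouwer degree at a proper solution $z$ is a positive multiple of $(-1)^{n-1}$. Indeed, it is the signed count of the nearby preimages of $\Theta(z')$, where $z'$ is close to $z$ and $\Theta(z')$ avoids the null set formed by the images of the cell boundaries.

Since $\Theta(z)+z$ is bounded, the local degrees add up to $(-1)^n$. The two improper solutions contribute $2(-1)^n$. So there is exactly one proper solution $z(h)$.

Define $\psi(h)=\overline{z(h)}$. If $H(p)=h$, then $p$ is a proper solution, so $\psi(h)=p$. The points $z(h)$ are bounded. If $h^{(q)}\to h$, every limit point of $z(h^{(q)})$ solves $\Theta(z)=h$, and it is proper because the improper solutions are interior to $\{\bar z=0\}$ and $\{\bar z=\mathbf 1\}$. Thus $z(\cdot)$ and $\psi$ are continuous.

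*Step 3: the bounds.* For $h'$ near $h$, the point $z(h')$ lies in a cell containing $z(h)$. So $\psi(h')$ is given by one of finitely many smooth branches through $\psi(h)$. On a branch, $\psi_i$ is constant for $i\notin I$, and $\psi_I$ is a local inverse of the reduced map $H$.

Consequently every Dini derivative of $\psi_i$ in coordinate $j$ is either zero or an entry of an inverse Jacobian covered by Lemma 3.2. Its absolute value is at most

$$C/\max(h_i,h_j)\le Ch_i^{-\gamma}h_j^{\gamma-1},$$

and for $j\ne i$ it is at least $-Ch_i^{1/n-1}$. Since $\psi$ is continuous, these bounds can be integrated along coordinate segments. The lower bound gives (3.6). For (3.5), move the coordinates $j\ne i$ first. The last move changes $\psi_i$ by at most

$$\min\{1,\,C|\log(h_i'/h_i)|\}\le C|(h_i'/h_i)^\gamma-1|.$$

Finally, $H$ is the gradient of $\Psi(p)=E\max(\nu-r,0)$. Put

$$\Phi(h)=\Psi(\psi(h))+\sum_ih_i(1-\psi_i(h)).$$

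On each branch,

$$\partial_j\Phi=1-\psi_j+\sum_i(H_i(\psi)-h_i)\,\partial_j\psi_i=1-\psi_j,$$

because $H_i(\psi)=h_i$ for $i\in I$ and $\partial_j\psi_i=0$ for $i\notin I$. All branches give the same continuous partial derivatives, so $\Phi$ is $C^1$. ∎

**Proof of Theorem 3.4.** Convolve all the distributions with a centered normal law of small variance. This changes $F$ and $\tilde F$ uniformly little, and by Proposition 3.1 the same is true of their images. After halving $\eta$, we may therefore assume that all $F_i,\tilde F_i$ are smooth with values in $(0,1)$.

Write $S=S(F)$, $\tilde S=S(\tilde F)$, $h=H(F)$, $\tilde h=H(\tilde F)$, $\varepsilon=d_\gamma(S,\tilde S)$ and $\omega=\omega_\gamma(\varepsilon)\ge\varepsilon$. We may assume that $\varepsilon$ is below a small constant depending on $n,\eta,\gamma$, since otherwise the claim is trivial. For $0\le b\le a$ with $a>0$,

$$\gamma a^{\gamma-1}(a-b)\le a^\gamma-b^\gamma\le a^{\gamma-1}(a-b).\tag{5.9}$$

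Put $\beta=\eta/4$, and let $\tau$ be the largest $s\le t$ with $\max_i\tilde F_i(s)\le1-\beta$. Steps 1–3 take place on $(-\infty,\tau]$. There $F_i,\tilde F_i\le1-\beta$, so $h$ and $\tilde h$ lie in $(0,1-\beta^n]^n$, and $F=\psi(h)$, $\tilde F=\psi(\tilde h)$.

*Step 1: an intermediate path.* Define

$$u_i(s)=\int_{-\infty}^s\frac{dS_i}{1-\tilde F_i}.$$

The same formula with $\tilde S_i$ gives $\tilde h_i$. Integration by parts, (5.9), and the inequalities $0<S_i\le u_i$ and $\tilde S_i\le\tilde h_i$ give

$$|u_i(s)-\tilde h_i(s)|\le\frac2\beta\sup_{v\le s}|S_i(v)-\tilde S_i(v)|\le C\varepsilon\max(u_i(s),\tilde h_i(s))^{1-\gamma}.$$

Hence $u\in(0,1-\beta^n/2]^n$ for small $\varepsilon$, and both $|u_i-\tilde h_i|$ and $|u_i^\gamma-\tilde h_i^\gamma|$ are at most $C\varepsilon$. By (3.5),

$$|\psi_i(u)-\tilde F_i|\le\min(1,\,C_1\varepsilon u_i^{-\gamma}).\tag{5.10}$$

With primes now denoting time derivatives, put $\rho_i=(\tilde F_i-\psi_i(u))u_i'$. Then

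$$(1-\psi_i(h))h_i'=S_i',\qquad(1-\psi_i(u))u_i'=S_i'+\rho_i,\tag{5.11}$$

$$\int_{-\infty}^\tau|\rho_i|\,ds\le\int_0^1\min(1,\,C_1\varepsilon v^{-\gamma})\,dv\le C\omega.\tag{5.12}$$

*Step 2: a distance between $h$ and $u$.* Let $\ell$ be their coordinatewise minimum, and put

$$V=\Phi(h)+\Phi(u)-2\Phi(\ell).$$

Since $0\le\partial_i\Phi\le1$, we have $0\le V\le\|h-u\|_1$, so $V\to0$ at $-\infty$. Conversely,

$$\|h-u\|_1\le C(V+\varepsilon).\tag{5.13}$$

To prove this, fix a time and an index $j$. Let $g$ be whichever of $h,u$ has the larger $j$-th coordinate, and put $\Delta=g_j-\ell_j$. If $C_1\varepsilon g_j^{-\gamma}>\beta/2$, then $\Delta\le g_j^\gamma\le C\varepsilon$.

Otherwise $\psi_j(g)\le1-\beta/2$, directly if $g=h$ and by (5.10) if $g=u$. By (3.5) with exponent 1, there is $\theta=\theta(n,\eta)\in(0,1)$ such that $\psi_j\le1-\beta/4$ while $g_j$ is lowered by at most $\theta g_j$. Lower it by $\theta\Delta$. The resulting point is still above $\ell$, and $\Phi$ is nondecreasing, so $V\ge\Phi(g)-\Phi(\ell)\ge\beta\theta\Delta/4$. This proves (5.13).

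*Step 3: the growth of $V$.* The function $V$ is locally Lipschitz, and almost everywhere

$$V'=\sum_i\big[(1-\psi_i(h))h_i'+(1-\psi_i(u))u_i'-2(1-\psi_i(\ell))\ell_i'\big].$$

At almost every time, for each $i$ there is $g\in\{h,u\}$ with $\ell_i=g_i$ and $\ell_i'=g_i'\ge0$. By (5.11), the $i$-th bracket equals

$$\pm\rho_i+2(\psi_i(\ell)-\psi_i(g))\,\ell_i'.$$

Since $\ell\le g$ and $\ell_i=g_i$, inequality (3.6) applies. With (5.13) it gives

$$V'\le\sum_i|\rho_i|+C(V+\varepsilon)\sum_i(\ell_i^{1/n})'.$$

The last sum has integral at most $n$. Gronwall's inequality and (5.12) yield $V\le C\omega$. By (5.13) and Step 1, $\|h-\tilde h\|_1\le C\omega$. Then (3.5) with exponent 1 gives

$$h_i(\tau)\,|F_i(\tau)-\tilde F_i(\tau)|\le C\omega\qquad\text{for all } i.\tag{5.14}$$

*Step 4: conclusion.* If $\tau=t$, the theorem follows from $h_i(t)\ge\eta$. If $\tau<t$, some $i$ has $\tilde F_i(\tau)=1-\beta$, while $F_i(\tau)\le1-4\beta$. Then (5.14) gives $h_i(\tau)\le C\omega$, and hence $\tilde h_i(\tau)\le C\omega$. After $\tau$, the function $\tilde S_i$ grows by at most $\beta$. By (3.2) and (5.9),

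$$\eta\le S_i(t)\le\tilde S_i(t)+\varepsilon/\gamma\le\eta/4+C\omega,$$

which is impossible for small $\varepsilon$. ∎

**Proof of Theorem 2.1.** Write $S=S(F)=S(\tilde F)$. The sum of the $S_i$ determines the law of $Z$, so both vectors have the same $T$.

If $t\le T_0$, at most $r$ of the $F_i(t)$ are positive, so $D$ is almost surely constant on $\{Z\le t\}$. Then at most $n-r$ of the $S_i(t)$ are positive, and $G_A(t)=\min_{i\notin A}S_i(t)$. If $T_0<t<T$, all $H_i(F(t))$ are positive and at least $n-r+1$ of the $F_i(t)$ are below one. By (3.2), at least $n-r+1$ of the $S_i(t)$ are then positive.

So $S$ determines $\min(T_0,T)$ and all the $G_A$ up to that time. This settles the case $T_0\ge T$. Otherwise both vectors have the same $T_0<T$, and by (2.1) it suffices to prove $F=\tilde F$ on $(T_0,T)$.

*Step 1: a reduction when $T_0$ is finite.* On $(-\infty,T_0]$, for each $i$ either $F_i$ or $H_i(F)$ vanishes identically, so $S_i=H_i(F)$ there. By (3.1) and (3.2), $F_i(T_0)=1$ exactly when $S_i\equiv0$. These components are therefore the same for both vectors, and there are at most $r-1$ of them.

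Delete them and lower $r$ by their number, to $r'$. For $s\le T_0$, replace each remaining $F_i(s)$ by $F_i(T_0)e^{s-T_0}$, and treat $\tilde F$ likewise. For both vectors, the new observable functions are $S_i(T_0)e^{r'(s-T_0)}$ for $s\le T_0$ and $S_i(s)$ afterwards. We may thus assume that $F_i(T_0)<1$ for all $i$.

*Step 2: equality just after $T_0$.* Whether or not $T_0$ is finite, there is now $t'>T_0$ such that each $t\in(T_0,t')$ belongs to some $\mathcal T_\eta(F)$. Theorem 3.4 gives $F=\tilde F$ on $(T_0,t')$.

*Step 3: continuation.* Let $\sigma\le T$ be maximal with $F=\tilde F$ on $(T_0,\sigma)$, and suppose $\sigma<T$. Components with $F_i(\sigma)=1$ agree from then on. Delete them and lower the threshold accordingly. For the remaining components, $h=H(F)$ and $\tilde h=H(\tilde F)$ are unchanged on $[\sigma,\infty)$, and $h_i(\sigma)=\tilde h_i(\sigma)\in(0,1)$. Just after $\sigma$,

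$$h_i(t)-\tilde h_i(t)=\int_\sigma^t\Big(\frac1{1-\psi_i(h)}-\frac1{1-\psi_i(\tilde h)}\Big)\,dS_i.$$

The denominators are bounded away from zero, and $\psi$ is locally Lipschitz by (3.5). Gronwall's inequality gives $h=\tilde h$, and so $F=\tilde F$, on a right neighborhood of $\sigma$. This contradicts maximality. ∎

**Proof of Theorem 2.2.** Give functions on $\mathcal A$ the inner product of the uniform law. Let $\mathcal R$ be the span of the functions $\kappa(y\mid\cdot)$, and $\Pi$ the orthogonal projection onto it. The space $\mathcal R$ contains the constants, and by symmetry $\Pi$ commutes with permutations of the components. Put $\chi_i(A)=1(i\notin A)-(k-1)/n$, which has mean zero. The scheme is informative exactly when $\Pi\chi_1\ne0$.

The permutations fixing component 1 have two orbits on $\mathcal A$. The function $\Pi\chi_1$ is invariant under them and has mean zero, so it is a multiple of $\chi_1$. Under (i) the multiple is nonzero. Then $\chi_1\in\mathcal R$, and by symmetry every $\chi_i\in\mathcal R$, which gives (ii).

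Under (ii), $S(F)_i(t)=E[w_i(Y)1(Z\le t)]$, so Theorem 2.1 gives (iii).

Suppose (i) fails, so that every $\chi_i$ is orthogonal to $\mathcal R$. Let component $i$ have distribution $F_1$ and all the others $F_2$. By symmetry, $G_A(t)=\alpha_0(t)+\alpha_1(t)\chi_i(A)$, where $\alpha_0$ and $\alpha_1$ do not depend on $i$. Hence

$$P(Z\le t,\,Y=y)=\alpha_0(t)\sum_A\kappa(y\mid A)$$

does not depend on $i$. This proves the last assertion. Taking $F_1\ne F_2$, both with support $[0,1]$, shows that (iii) fails. ∎

**Proof of Theorem 3.5.** Put $S^*=S(F^*)$. The triangle inequality, Proposition 3.1 and $|a^\gamma-b^\gamma|\le|a-b|^\gamma$ give

$$d_\gamma(S(\widehat F_N),S^*)\le2d_\gamma(\widehat S,S^*)+(n\zeta_N)^\gamma+1/N.\tag{5.15}$$

Let $P_y(t)=P(Z\le t,Y=y)$, with empirical version $\widehat P_y$. As a process, $\widehat P_y$ has the law of $U_N\circ P_y$, where $U_N$ is the empirical distribution function of $N$ uniform variables. Doob's inequality for the martingale $(U_N(v)-v)/(1-v)$ gives

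$$E\sup_{v\le v_0}|U_N(v)-v|\le3\sqrt{v_0/N},\qquad v_0\le1/2.$$

Apply this on dyadic intervals, and use reflection on $[1/2,1]$. With $0/0=0$, the result is

$$E\sup_t\frac{|\widehat P_y(t)-P_y(t)|}{P_y(t)^{1/4}}\le CN^{-1/2}\sum_{q\ge0}2^{-q/4}\le CN^{-1/2}.\tag{5.16}$$

In case (a), $S_i^*\ge w_i(y)P_y$ for every $y$. By (5.9),

$$|\widehat S_i^{3/4}-(S_i^*)^{3/4}|\le\frac{|\widehat S_i-S_i^*|}{(S_i^*)^{1/4}}\le\sum_yw_i(y)^{3/4}\,\frac{|\widehat P_y-P_y|}{P_y^{1/4}}.$$

In case (b), $|\widehat S_i-S_i^*|\le\sum_y|w_i(y)|\,|\widehat P_y-P_y|$. In both cases (5.16) gives $E\,d_\gamma(\widehat S,S^*)\le CN^{-1/2}$. The bounds now follow from (5.15) and Theorem 3.4, using $\omega_1(\varepsilon)\le(\varepsilon+1/N)\log(eN)$ for $\varepsilon\in[0,1]$ in case (b).

If the support points are shared, every $t$ strictly between them lies in some $\mathcal T_\eta(F^*)$. When $\zeta_N\to0$, it follows that $\widehat F_N(t)\to F^*(t)$ in probability at each such $t$. Monotonicity and the continuity of $F^*$ make the convergence uniform. ∎
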